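# Hiding a clique from egonet degrees in sparse random networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The egonet method looks for an anomalous clique using two numbers per node: its degree, and the number of edges among its neighbors. We ask how large a clique can escape every test based on these numbers when its members choose their own links to an Erdős–Rényi background with known edge probability $p$. For $n^{-2/3}\le p\le n^{-1/2-\epsilon}$ we settle all but two clique sizes. There is an explicit $m^*=np^{3/2}+O(\sqrt{\log n})$ such that a clique of at most $m^*-1$ nodes can bring the joint law of all $2n$ numbers within $o(1)$ of its null law in total variation, while a counting test detects any clique of at least $m^*+2$ nodes. In this range the rate $np^{3/2}$ in the power guarantee of Sengupta (2018) therefore cannot be improved against colluding cliques. For $n^{-1/2}\ll p\le 1/\log n$ it can: a test based on the same numbers succeeds once the clique is much larger than $\sqrt{np}$.

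**Keywords:** Egonet, Clique Detection, Camouflage, Minimax Lower Bound, Switching Method, Semi-random Graph.

## 1 Introduction

Many of the cliques that an analyst wants to find consist of agents who would rather not be found. A ring of traders or of fake accounts cannot control the rest of the network, but it can decide whom else to link to. It is natural to ask what a detection method guarantees against such a group.

Sengupta (2018) proposed a test that compares the *egonet degree* $e_i$, the number of edges among the neighbors of node $i$, with the degree $d_i$. For a clique of $m$ nodes planted in the Erdős–Rényi graph $G(n,p)$, and under some side conditions, he proved that the power tends to one when

$$m\gg np^{3/2}+\sqrt{\log n}.\tag{1}$$

The proof rests on the fact that every member has $e_i\ge\binom{m-1}{2}$, and it makes no use of the other edges in a member's egonet. This looks wasteful, but it makes the guarantee hold even if the members choose their other neighbors, provided that their degrees remain ordinary. We study whether any method based on the pairs $(d_i,e_i)$ can do better against such a clique.

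For illustration, take $p=n^{-3/5}$. A typical node has about $n^{2/5}$ neighbors, spanning about $n^{1/5}/2$ edges. A clique of about $n^{1/10}$ nodes supplies that many edges by itself. Its members will therefore look typical if their outside neighbors span almost no edges.

The difficulty lies with the other nodes. The members now share their triangles, so the network has about $m^3/3$ fewer triangles than it should, and many outside nodes have altered statistics. We show that when $p\le n^{-1/2-\epsilon}$, in the range we treat, this trace can be made invisible to every function of the exact integer data. When $p\gg n^{-1/2}$, a signed version of the triangle deficit exposes the clique well before it reaches size $np^{3/2}$.

We now review related work. Egonet features were used for anomaly detection by Akoglu et al. (2010), and a later version of Sengupta's paper, with Bhadra, treats inhomogeneous networks. Camouflage by fraudulent nodes was studied by Hooi et al. (2016). Closest in aim to our work, Zhu et al. (2021) showed experimentally that editing edges can defeat one particular egonet score. Jin et al. (2023) showed that matching expected degrees removes the power of a degree-based test. Neither result is a bound for all tests based on egonet degrees.

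Our adversary is a version of the node corruption model of Acharya et al. (2022). Other semi-random models let an adversary delete edges (Feige and Krauthgamer, 2000; Elimelech and Huleihel, 2025) or choose the location of the clique (Feige and Grinberg, 2020). In those papers the whole graph is observed. On the probabilistic side, the joint law of the degrees is well understood (McKay and Wormald, 1997), and local limit theorems are known for total triangle and clique counts (Araújo and Mattos, 2023; Cohen Antonir et al., 2026). We need to control the triangle counts of all nodes at once, and we use the switching method (McKay and Wormald, 1991) to do so.

Our main contribution is a lower bound for all tests based on degrees and egonet degrees, together with a test that matches it except at two clique sizes. We know of no earlier lower bound for this problem. Our second contribution is to show that the answer changes at density $n^{-1/2}$.

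Section 2 states the testing problem. Section 3 gives the threshold in sparse networks, and Section 4 treats denser networks. Section 5 discusses what remains open. All proofs are in the supplementary material.

## 2 Colluding cliques

For a graph $G$, let $X(G)=((d_i,e_i))_i$ be the labeled list of its degrees and egonet degrees. Note that $e_i$ is the number of triangles containing $i$. For $m\ge3$ we test

$$H_0:\ G\sim G(n,p)$$

against

$$H_1:\ \text{for some fixed set }\mathcal C\text{ of }m\text{ nodes, }G[\mathcal C]\text{ is complete and }G-\mathcal C\sim G(n-m,p).$$

Under $H_1$ the links between $\mathcal C$ and the other nodes are arbitrary and may depend on $G-\mathcal C$. The members thus see the background, but they cannot alter it.

An *egonet test* is any test that depends on $G$ only through $X(G)$. It may use $n$, $p$ and $m$. The minimax risk is

$$\operatorname{Risk}(m)=\inf_{\text{egonet tests}}\Big\{P_0[\text{reject}]+\sup_{P\in H_1}P[\text{accept}]\Big\}.$$

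Put

$$t=\binom{m-1}{2},\qquad \lambda=\lambda_m=nP_0[e_1\ge t],\qquad Z(G)=\#\{i:e_i\ge t\}.$$

Thus $Z$ counts the nodes that have enough triangles to belong to an $m$-clique, and $\lambda$ is its null mean. The mean is explicit, since $d_1\sim\text{Binomial}(n-1,p)$ and $e_1\mid d_1\sim\text{Binomial}(\binom{d_1}{2},p)$.

We write $\nu=n^2p^3$, and $d_{TV}$ for total variation distance. The notation $\tilde O$ hides powers of $\log n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

## 3 Theory in sparse networks

**Assumption 3.1.** For some fixed $\epsilon>0$, $\;n^{-2/3}\le p\le n^{-1/2-\epsilon}$.

**Remark 3.1.** The first inequality says that $\nu\ge1$. It holds whenever $np^{3/2}$ is the larger term in (1). The second says that $np^2\le n^{-2\epsilon}$, so most edges lie in no triangle.

### 3.1 Guarantees above the threshold

Let $Z_k=Z(G(k,p))$ and $\pi_k=E[Z_k]/k$.

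**Lemma 3.1.** Suppose that Assumption 3.1 holds and $m\le\sqrt\nu\log n$. Uniformly over $n-m\le k\le n$,

1. both $E[Z_k]$ and $n\pi_k$ equal $\lambda+o(1+\lambda/m)$;
2. $\operatorname{Var}(Z_k)\le2\lambda+o(1+\lambda^2/m^2)$.

**Theorem 3.1.** Under Assumption 3.1, if $\lambda/m^2\to0$, then the test that rejects when $Z(G)\ge\lambda+m/2$ has risk tending to zero.

### 3.2 Camouflage below the threshold

We first show that the outside nodes retain almost no information about how the members are attached. Let $V'$ be a set of $N$ nodes, where $n-\sqrt n\le N\le n$. A *pattern* consists of

- a finite set $U$ and a graph $F$ on $U$, whose edges are called *required*;
- a set of *forbidden* pairs of $U$, disjoint from $F$;
- an *offset* $y_u\in\mathbb Z_{\ge0}^2$ for each $u\in U$.

A pattern generates a random graph $H$ on $V'$. Choose a uniform injection $\sigma:U\to V'$. The images of required pairs are edges, the images of forbidden pairs are non-edges, and all other pairs are edges independently with probability $p$. The *output* of the pattern is

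$$Y=X(H)+\sigma(y),$$

where $\sigma(y)$ equals $y_u$ at $\sigma(u)$ and zero elsewhere. In our application, the offsets are the edges and triangles that outside nodes receive from $\mathcal C$.

For a constant $K\ge3$, a pattern is *$K$-admissible* if $|U|\le Kn^{3/4}$, each component of $F$ has at most $K$ nodes and at most one cycle, each node lies in at most $Knp$ forbidden pairs, and all offset entries are at most $K$.

The *class* of a set of offsets is their sum in $\mathbb Z_2\times\mathbb Z_3$. For a class $\kappa$, let $\bar\kappa$ be its representative in $\{0,1\}\times\{0,1,2\}$. Let $R_\kappa$ be the law of $X(G(N,p))$ with $\bar\kappa$ added at one uniformly chosen node.

**Lemma 3.2.** Suppose that Assumption 3.1 holds. In a $K$-admissible pattern, let $B$ be a union of components of $F$ with $|B|\le K$. Remove all constraints on pairs inside $B$, set the offsets on $B$ to zero, and let $H^-$ and $Y^-$ be generated by the resulting pattern. Then

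1. $d_{TV}(H,H^-)=\tilde O((np)^{-3/2})$;
2. if the offsets on $B$ had class zero, then $d_{TV}(Y,Y^-)=\tilde O((np)^{-3/2})$.

**Lemma 3.3.** Under Assumption 3.1, every $K$-admissible pattern whose offsets have class $\kappa$ satisfies

$$d_{TV}(H,G(N,p))+d_{TV}(Y,R_\kappa)=\tilde O\big((|U|+1)(np)^{-3/2}\big).$$

**Remark 3.2.** The implied constants depend only on $K$ and $\epsilon$. The class cannot be forgotten, because in every graph $\sum d_i$ is even and $\sum e_i$ is divisible by three. Lemma 3.3 says that a small pattern leaves no other trace.

**Theorem 3.2.** Suppose that Assumption 3.1 holds and $\lambda/m^2\to\infty$. There is a law $Q$ for $(\mathcal C,G)$, under which $\mathcal C$ is a uniform $m$-set and the law of $G$ given $\mathcal C$ belongs to $H_1$, with the following properties.

1. The total variation distance between the laws of $X(G)$ under $Q$ and under $H_0$ tends to zero. In particular, $\operatorname{Risk}(m)\to1$.
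2. Every list of $m$ nodes computed from $X(G)$ is disjoint from $\mathcal C$ with $Q$-probability tending to one.

**Corollary 3.1.** Suppose that Assumption 3.1 holds, and let $m^*=\max\{m:\lambda_m\ge m^2\}$. For large $n$,

$$np^{3/2}\le m^*\le np^{3/2}+O(\sqrt{\log n}).$$

If $m\le m^*-1$, then the conclusions of Theorem 3.2 hold. If $m\ge m^*+2$, then $\operatorname{Risk}(m)\to0$.

**Remark 3.3.** Sengupta's proof of power uses three facts about the alternative: the members have $e_i\ge t$, their degrees are $m+O(np)$, and the estimated density is $O(p)$. All three hold with high probability for colluding cliques with degrees at most $2np$, and the clique in Theorem 3.2 has such degrees with high probability. Hence, under Assumption 3.1 with $\nu\ge\log n$, condition (1) has the optimal order against these cliques. We do not claim this when the members link at random.

## 4 Extension to denser networks

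Let $\bar A$ be the adjacency matrix with $p$ subtracted from each off-diagonal entry. Put $\bar d_i=d_i-(n-1)p$ and $r_i=e_i-p\binom{d_i}2$. The signed triangle count of Bubeck et al. (2016) is a function of $X(G)$:

$$\tau=\sum_{i<j<k}\bar A_{ij}\bar A_{jk}\bar A_{ik}=\frac13\sum_ie_i-p\sum_i\binom{d_i}2+\frac{p^2(n-2)}2\sum_id_i-p^3\binom n3 .$$

We combine it with an egonet check and with degree statistics of the kind used by Arias-Castro and Verzelen (2014).

> **Algorithm 1.** Put $\omega=m/\sqrt{np}$. Accept $H_0$ if and only if all of the following hold.
>
> 1. $\max_i|\bar d_i|\le3\sqrt{np\log n}$ and $\max_ir_i\le10np$.
> 2. $|\sum_i\bar d_i|\le\omega n\sqrt p$ and $|\sum_i\bar d_i^{\,2}-n(n-1)p(1-p)|\le\omega n^{3/2}p$.
> 3. $|\tau|\le\omega(np)^{3/2}$.

**Theorem 4.1.** If $np/\log n\to\infty$, $p\le1/\log n$ and $m/\sqrt{np}\to\infty$, then the risk of Algorithm 1 tends to zero.

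**Remark 4.1.** We have $\sqrt{np}\ll np^{3/2}$ exactly when $p\gg n^{-1/2}$. So the exponent $1/2$ in Assumption 3.1 cannot be lowered. At $p=n^{-1/4}$, for example, condition (1) asks for $m\gg n^{5/8}$, while Algorithm 1 needs only $m\gg n^{3/8}$. The scale $\sqrt{np}$ is that of spectral methods (Alon et al., 1998), which use the entire adjacency matrix.

## 5 Discussion

Under Assumption 3.1, the power of egonet tests against a colluding clique is governed by one count, the number of nodes with enough triangles to be members. If $m$ is small compared with $\sqrt\lambda$, the scale of that count's fluctuations, then no other feature of the data helps. This limit applies to the summary $X(G)$. With the full graph, cliques can be found in polynomial time at these densities when they are planted in $G(n,p)$, even at an adversarial location (Feige and Grinberg, 2020).

Several questions remain. We have not proved a lower bound matching Theorem 4.1 for $p\gg n^{-1/2}$, and our lower bound does not cover $p<n^{-2/3}$ or $p=n^{-1/2-o(1)}$. Our two tests use the value of $p$. Finally, we have not bounded the computation that the members need in order to choose their links.

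## Supplementary material

Besides the usual binomial tail bounds, we use two inequalities.

*Kim and Vu (2000).* Let $T$ be a multilinear polynomial of degree $k$, with nonnegative coefficients, in at most $n^2$ independent Bernoulli variables. Let $E'$ be the largest expectation of a partial derivative of positive order, and let $E''=\max(E[T],E')$. For $u>1$,

$$P\big[|T-E[T]|>c_k(E'E'')^{1/2}u^k\big]\le c_kn^{2k}e^{-u}.\tag{2}$$

*Efron–Stein* (see Boucheron et al., 2013). For any function $\Lambda$ of a graph $H$ with independent edges of probability $p$,

$$\operatorname{Var}\Lambda\le E\sum_{\xi\text{ an edge of }H}\big(\Lambda(H)-\Lambda(H-\xi)\big)^2.\tag{3}$$

Under Assumption 3.1, if $m>\sqrt\nu\log n$, then $t\ge\nu\log^2n/3$, and Chernoff's bound shows that $\lambda$ is negligible. If $m\le\sqrt\nu\log n$, then

$$m^2p=\tilde O(n^{-4\epsilon}),\qquad mp=\tilde O(n^{-1/4}),\qquad m/\sqrt{np}=\tilde O(n^{-\epsilon}).\tag{4}$$

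### Proof of Lemma 3.1

**Proof of 1:** Let $g_t(d)=P[\text{Binomial}(\binom d2,p)\ge t]$. Then $\pi_k=E[g_t(D_k)]$, where $D_k\sim\text{Binomial}(k-1,p)$. Degrees outside $[np/2,2np]$ have negligible probability. Inside this interval,

$$\frac{P[D_k=d]}{P[D_n=d]}=\prod_{i=k}^{n-1}\frac{1-d/i}{1-p}=1+O(mp).$$

Also $k/n=1+O(mp)$, and $mp=o(1/m)$ by (4).

**Proof of 2:** Let $N_1,N_2$ be the neighborhoods of nodes 1 and 2 in $\{3,\dots,k\}$. They are independent. For a large constant $K$, outside an event of probability $O(n^{-3})$, both sizes lie in $[np/2,2np]$ and $|N_1\cap N_2|\le K$. Condition on such sets.

Call a pair *shared* if it is $\{1,2\}$ or lies inside $N_1\cap N_2$. Let $e_i'$ count the edges inside $N_i$ that are not shared. Then $e_1'$, $e_2'$ and the shared pairs are independent, and $P[e_i'\ge u]\le g_u(|N_i|)$. We always have $e_i\le e_i'+K^2$. We have $e_i=e_i'$ unless a shared pair is an edge, which has probability $O(p)$.

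For $d\in[np/2,2np]$ and $1\le j\le t$, the ratio of the $\text{Binomial}(\binom d2,p)$ probabilities at $j-1$ and at $j$ is $O(t/\nu)=O(\log^2n)$. Hence $g_{t-K^2}(d)=\tilde O(g_t(d))$. Averaging over $N_1,N_2$ and using $\pi_{k-1}\le\pi_k$, we obtain

$$P[e_1\ge t,\ e_2\ge t]\le(1+\tilde O(p))\pi_k^2+O(n^{-3}).$$

So $\operatorname{Var}(Z_k)\le E[Z_k]+\tilde O(p)E[Z_k]^2+o(1)$. Now apply part 1 and (4). $\square$

### Proof of Lemma 3.2

Assume that the offsets on $B$ have class zero. We turn $H$ into a graph $H'$ that absorbs these offsets exactly, and show that the law of $H'$ is close to that of $H^-$. When the offsets on $B$ vanish, the construction gives $H'=H$. Since the law of $H$ does not depend on the offsets, this also proves part 1.

**Step 1: Conditioning.** Let $W=V'\setminus\sigma(U\setminus B)$, so that $|W|=(1-o(1))n$. The *environment* consists of $\sigma|_{U\setminus B}$ and the status of every pair not contained in $W$. It has the same law under both patterns, and it determines the placed offsets outside $B$.

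Fix an environment. Let $P^-$ be the conditional law of $H^-$. Under $P^-$, the pairs inside $W$ are independent with edge probability $p$.

Let $\Phi$ be the set of injections $B\to W$ that respect the forbidden pairs between $B$ and $U\setminus B$. All of them give the environment the same likelihood, so $\varphi=\sigma|_B$ is uniform on $\Phi$. Given $\varphi$, the graph $H$ has law $P^-(\cdot\mid A_\varphi)$, where $A_\varphi$ is the event that the constraints inside $B$ hold. The probability $P^-(A_\varphi)$ does not depend on $\varphi$ and equals $(1+o(1))p^{e(F[B])}$. Here and below, $v(\cdot)$ and $e(\cdot)$ count nodes and edges.

Let $L$ be a sufficiently large power of $\log n$. Call a graph on $V'$ *good* if the following hold.

- (G1) All degrees are at most $2np$, and each node of $W$ has at least $np/2$ neighbors in $W$.
- (G2) For $2\le k\le K$, any two nodes are joined by at most $L\max(1,n^{k-1}p^k)$ paths of length $k$, and each node lies on at most that many $k$-cycles.
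- (G3) The set $W$ contains at least $(np)^3/10$ triangles that share no edge with another triangle of the graph.

The bound in (G2) is $L$ for $k=2$, and $L\nu(np)^{k-3}$ for $k\ge3$.

We check that $H^-$ is good except with negligible probability. Given $\sigma$, its edges are independent, with probability matrix $\Pi$, say. Chernoff's bound gives (G1).

The required edges have bounded degree, so the entries of $\Pi^k$ are $O(1+n^{k-1}p^k)$. This bounds the expectations of the counts in (G2). It also bounds their expected derivatives, because fixing some edges leaves a union of shorter paths with fixed ends. So (2) with $u=\log^2n$ gives (G2).

For (G3), the expected number of triangles in $W$ is at least $(1/6-o(1))(np)^3$. An entry of $\Pi^2$ is $O(np^2)$, unless its two nodes lie in one required component, in which case it is $O(1)$. The expected number of pairs of triangles with a common edge is therefore at most

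$$\sum_{j,k}\Pi_{jk}\big((\Pi^2)_{jk}\big)^2=O(n^4p^5+|U|)=o((np)^3).$$

Both counts have $E'=O(1)$: once an edge is fixed, the remaining nodes can be added one at a time, each adjacent to two earlier nodes. So (2) gives (G3).

By Markov's inequality, we may discard environments of negligible total probability and assume that $P^-[\text{not good}]$ is negligible. The same is then true given any $A_\varphi$. By (G1), the forbidden pairs exclude only $O(n^2p^2)=o(n)$ images for each node of $B$. Hence $|\Phi|\ge(n/2)^{|B|}$.

**Step 2: The switching.** Write $y_v=(a_v,b_v)$. For each $v\in B$, create $b_v$ quadruples $(u_1,u_2,u_3,u_4)$ of auxiliary nodes, and $a_v$ further auxiliary nodes called stubs. Let $\Gamma$ consist of $B$ and all auxiliary nodes. Define two graphs on $\Gamma$.

- The graph $D^+$ has, for each quadruple of $v$, the triangle $vu_1u_2$ and the edge $u_3u_4$. It also joins $v$ to each of its stubs.
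- The graph $D^-$ has, for each quadruple of $v$, the pendant edges $vu_3$ and $vu_4$. It also has disjoint triangles covering all the nodes $u_1$, disjoint triangles covering all the nodes $u_2$, and a perfect matching of the stubs.

The graph $D^-$ exists because the class is zero. Each auxiliary node has the same degree and triangle count in both graphs. Each $v\in B$ has $a_v$ more edges and $b_v$ more triangles in $D^+$.

An injection $\psi:\Gamma\to W$ is *$(\pm)$-valid* in a graph if, for every pair of $\Gamma$ that contains an auxiliary node,

- its image is an edge exactly when the pair belongs to $D^\pm$, and
- the two nodes of its image have no common neighbor outside $\psi(\Gamma)$.

If $\psi$ extends $\varphi$ and is $(-)$-valid in $H$, replace $\psi(D^-)$ by $\psi(D^+)$ to obtain $H'$. Then $\psi$ is $(+)$-valid in $H'$. The operation is reversible, and it does not affect $A_\varphi$.

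A triangle that is created or destroyed lies inside $\psi(\Gamma)$ and contains an auxiliary node. No auxiliary node has two neighbors in $B$, so the triangle contains two auxiliary nodes. It is therefore a triangle of $\psi(D^+)$ or of $\psi(D^-)$. Consequently,

$$X(H')=X(H)+\varphi(y).\tag{5}$$

Let $f(H,\varphi)$ count the $(-)$-valid extensions of $\varphi$, and put $M_0=n^{|\Gamma\setminus B|}p^{e(D^-)}$. We claim that $f\ge cM_0$ for good $H$, with a constant $c\in(0,1]$.

Place the pendant nodes first, one at a time. From the at least $np/2$ neighbors of $\varphi(v)$ in $W$, exclude those that

- are already placed, or lie in a triangle with $\varphi(v)$; or
- are joined to another placed node by a path of length at most two avoiding $\varphi(v)$.

By (G2), this excludes $O(L\nu)=o(np)$ nodes.

Next place each triangle of $D^-$ on a triangle from (G3), and each matching edge on an edge inside $W$ that lies in no triangle. By (G1) and (G2), there are at least $n^2p/5$ such edges. Each time, avoid the $O(n^2p^2)$ nodes within distance two of the nodes already placed. These meet $O(n^2p^2L\nu)=o((np)^3)$ triangles and $O(n^3p^3)=o(n^2p)$ edges. Every placement obtained in this way is valid, which proves the claim.

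**Step 3: The law after switching.** Given $(H,\varphi)$, choose each $(-)$-valid extension with probability $1/\max\{f(H,\varphi),cM_0\}$, and switch. With the remaining probability, which is zero for good $H$, produce nothing. The result has the following sub-probability density with respect to $P^-$:

$$\Lambda(H')=\sum_\psi\frac{\rho}{\max\{f(H'_\psi,\varphi),cM_0\}},\qquad\rho=\frac{(p/(1-p))^{e(D^-)-e(D^+)}}{|\Phi|\,P^-(A_\varphi)}.\tag{6}$$

The sum is over the $(+)$-valid $\psi$ such that $\varphi=\psi|_B\in\Phi$ and $H'\in A_\varphi$. The graph $H'_\psi$ is the result of undoing the switching.

Write $M(J)=n^{v(J)}p^{e(J)}$ and $J^+=F[B]\cup D^+$. Then $\rho=O(M_0/M(J^+))$. Moreover, $1-E^-[\Lambda]$ is negligible. By (5) and the Cauchy–Schwarz inequality, it remains to prove that, under $P^-$,

$$\operatorname{Var}\Lambda=\tilde O((np)^{-3}).\tag{7}$$

**Step 4: A counting bound.** Let $J$ be a graph of bounded size in which every block is an edge or a cycle of length at most $K$. Isolated nodes are allowed. A *map* of $J$ is a homomorphism into a given good graph that is injective on each block.

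An edge is *close* to a set if it joins two nodes of the set, or lies on a path of length two between two of them. By (G2), only $O(L)$ edges are close to a bounded set. We claim that

- (a) there are $\tilde O(M(J))$ maps of $J$;
- (b) any given edge is close to the images of only $\tilde O(M(J)/(np)^3)$ maps.

For (a), root each component and add its blocks one at a time. A root has at most $n$ images, an edge block has at most $2np$, and a $k$-cycle has $O(Ln^{k-1}p^k)$.

For (b), the edge can be written as $\{z,x\}$ so that, for some distinct nodes $u,v$ of $J$, the image of $u$ is $z$ and one of the following holds: the image of $v$ is $x$, or it is a neighbor of $x$ and $x$ lies outside the image of $J$. Root the component of $u$ at $u$. This saves a factor $n$. The restriction on $v$ saves a further factor $\nu$, up to powers of $L$, as follows.

- If $v$ lies in another component, make it the root. It has $O(np)$ images in place of $n$, and $p\le1/\nu$.
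- If $v$ is added with an edge block, it has $O(L)$ images in place of $np\ge\nu$.
- If $v$ is added with a $k$-cycle, traverse the cycle in a direction in which $v$ is not the last new node. Then $v$ and the last node each have $O(L)$ images. This gives $O(L^2(np)^{k-3})$ choices in place of $\nu(np)^{k-3}$.

Since $n\nu=(np)^3$, claim (b) follows.

**Step 5: The variance.** Fix a good $H'$ and an edge $\xi$ of it inside $W$. Put $\Delta_\xi=|\Lambda(H')-\Lambda(H'-\xi)|$, and compare the two sums in (6).

If $\psi$ occurs in only one sum, then it is a map of $J^+$ into $H'$, and $\xi$ is close to its image. Its term is $O(1/M(J^+))$.

Suppose that $\psi$ occurs in both sums. Its term changes by $O(1/(M(J^+)M_0))$ times the number of extensions $\chi$ of $\varphi$ that are $(-)$-valid in exactly one of $H'_\psi$ and $H'_\psi-\xi$. Such a $\chi$ embeds $D^-$ in $H'_\psi$, and $\xi$ is close to $\chi(\Gamma)$ in that graph. The graphs $H'$ and $H'_\psi$ differ only inside $\psi(\Gamma)$, so $\xi$ is close to $\psi(\Gamma)\cup\chi(\Gamma)$ in $H'$.

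Each block of $D^-$ is sent by $\chi$ either inside $\psi(\Gamma)$ or onto a subgraph of $H'$. Indeed, by the validity of $\psi$, an edge or triangle that uses an edge of $\psi(D^-)$ lies inside $\psi(\Gamma)$. Blocks sent inside $\psi(\Gamma)$ have $O(1)$ possible images. Add copies of the other blocks to $J^+$, keeping their nodes in $B$ and using new auxiliary nodes. This gives a graph $J$ as in Step 4, with $M(J)\le M(J^+)M_0$. The pair $(\psi,\chi)$ defines a map of $J$ with image $\psi(\Gamma)\cup\chi(\Gamma)$, and each map arises from $O(1)$ pairs.

We have shown that, for a bounded family of graphs $J$,

$$\Delta_\xi\le\sum_J\frac{O(1)}{M(J)}\,\#\{\text{maps of }J\text{ with }\xi\text{ close to the image}\}.$$

By (b), $\max_\xi\Delta_\xi=\tilde O((np)^{-3})$. By (a) and the bound on close edges, $\sum_\xi\Delta_\xi=\tilde O(1)$. Hence $\sum_\xi\Delta_\xi^2=\tilde O((np)^{-3})$.

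Graphs that are not good contribute negligibly to (3), because $\Lambda\le n^{O(1)}$. This proves (7). $\square$

### Proof of Lemma 3.3

Let $\delta$ be the bound in Lemma 3.2 for the constant $K+3$. A spare node, with no constraints and zero offset, can be added to or deleted from a pattern without changing either law.

We process the components of $F$ one at a time. Throughout, one extra node $w$ carries the offset $\bar\kappa_1$, where $\kappa_1$ is the total class of the components already processed.

To process a component $D$, let $\kappa_2$ be the sum of $\kappa_1$ and the class of $D$. Give two new spare nodes $w',w''$ the offsets $\bar\kappa_2$ and $\overline{-\kappa_2}$. This costs at most $\delta$, by Lemma 3.2 read in reverse. Then apply Lemma 3.2 to $B=D\cup\{w,w''\}$, which has class zero. Delete $w$ and $w''$, and let $w'$ take the place of $w$. After a total cost of at most $2|U|\delta$, there are no required edges, and the only offset is $\bar\kappa$.

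Now release the remaining forbidden pairs one at a time. Let $P_{\rm forb}$, $P_{\rm req}$ and $P_{\rm free}$ be the laws of $H$, or of $Y$, when a given pair is forbidden, required and unconstrained. Since $P_{\rm free}=(1-p)P_{\rm forb}+pP_{\rm req}$, Lemma 3.2 gives

$$d_{TV}(P_{\rm forb},P_{\rm free})=\frac p{1-p}\,d_{TV}(P_{\rm req},P_{\rm free})\le2p\delta .$$

There are at most $Knp|U|$ such pairs, and $np^2\le1$, so their total cost is $O(|U|\delta)$. The final pattern generates $G(N,p)$ and has output law $R_\kappa$. $\square$

### Proof of Theorem 3.1

Under $H_1$, every member has $e_i\ge t$, and links from $\mathcal C$ cannot lower the egonet degree of another node. So $Z(G)\ge m+Z(G-\mathcal C)$.

If $m\le\sqrt\nu\log n$, then by Lemma 3.1 both $Z_n$ and $Z_{n-m}$ have mean $\lambda+o(m)$ and variance $o(m^2)$. Chebyshev's inequality bounds both error probabilities. For larger $m$ we have $\lambda\to0$. Then $Z=0$ with high probability under $H_0$, while $Z\ge m$ under $H_1$. $\square$

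### Proof of Theorem 3.2

Since $\lambda\to\infty$, we have $m\le\sqrt\nu\log n$, and (4) holds. Choose $\mathcal C$ uniformly, let $V'$ be its complement, and put $N=n-m$ and $\pi=\pi_{N+1}$. By Lemma 3.1,

$$n\pi=\lambda(1+o(1/m)).\tag{8}$$

We construct a network $G_0$ in which the nodes of $\mathcal C$ have many triangles by chance, and a network $G_1$ in which they form a clique. We show that the two have nearly the same statistics, and that $G_0$ is nearly $G(n,p)$.

**Step 1: The network $G_0$.** Independently for each $s\in\mathcal C$, draw a pair $(N_s,F_s)$ from the following law, conditioned on $e(F_s)\ge t$: the set $N_s$ contains each node of $V'$ with probability $p$, and $F_s$ is an Erdős–Rényi graph on $N_s$ with edge probability $p$.

The conditioning event has probability $\pi\ge1/n$. So, except with negligible probability, the numbers $d_s=|N_s|$ and $e_s=e(F_s)$ satisfy

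$$np/2\le d_s\le2np,\qquad t\le e_s\le\nu\log^2n\qquad\text{for all }s\in\mathcal C.\tag{9}$$

Condition on such numbers. The pairs $(N_s,F_s)$ are then independent and uniform. Any $k$ given nodes lie in $N_s$ with probability at most $(3p)^k$. Any $k$ given pairs inside $N_s$ are edges of $F_s$ with probability at most $q^k$, where $q=10p\log^2n$. For a large constant $K$, the following hold with probability $1-o(1)$.

1. No node lies in $K$ of the sets $N_s$. The failure probability is at most $n(3mp)^K$.
2. No edge of one $F_s$ has both ends in another $N_{s'}$. The failure probability is at most $m^2n^2(3p)^4q=\tilde O((np^2)^4)$.
3. Each component of $F=\bigcup_sF_s$ has fewer than $K$ nodes and at most one cycle.

To see the third property, consider a connected graph with $v\le K$ nodes and $k$ edges, with its edges assigned to exactly $r$ members. By connectedness, the numbers of nodes touched by the $r$ edge classes sum to at least $v+r-1$. Since $mp\le1$, the expected number of such subgraphs of $F$ is

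$$O\Big(\sum_rn^vm^rp^{v+r-1}q^k\Big)=O\big(m(npq)^vq^{k-v}\big).$$

Here $npq\le n^{-\epsilon}$ for large $n$. The bound tends to zero for $v=K$, $k=K-1$ when $K$ is large. It is $O(mq)=o(1)$ for $k=v+1$.

If (9) or one of these properties fails, declare the construction unsuccessful. Otherwise define $G_0$ as follows. There are no edges inside $\mathcal C$, each $s$ is joined to $N_s$, and $G_0[N_s]=F_s$. These prescriptions are consistent by property 2. All other pairs in $V'$ are edges independently with probability $p$.

Consider the pattern with $U=\bigcup N_s$ and required graph $F$, in which the other pairs inside each $N_s$ are forbidden, and

$$y_j=\big(\#\{s:j\in N_s\},\ \deg_F(j)\big).$$

It is $2K$-admissible, and $|U|\le2mnp$. The construction is invariant under permutations of $V'$. So, given $(N_s,F_s)_s$ up to relabeling of $V'$, the restriction of $X(G_0)$ to $V'$ has the law of the output of this pattern. By Remark 3.2, its class is $\kappa=-\sum_s(d_s,e_s)$.

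Let $X^\circ$ be the random list that equals $(d_s,e_s)$ on $\mathcal C$ and, given these values, has law $R_\kappa$ on $V'$. The error in Lemma 3.3 is $\tilde O(m/\sqrt{np})=o(1)$, so

$$d_{TV}\big((\mathcal C,X(G_0)),(\mathcal C,X^\circ)\big)\to0.\tag{10}$$

**Step 2: The network $G_1$.** Use the same numbers $(d_s,e_s)$. When (9) holds, take disjoint sets $U_s$ of sizes $d_s-(m-1)$. Inside $U_s$, require a matching of $e_s-t$ edges and forbid all other pairs. This is possible because $m+2\nu\log^2n=o(np)$. Give offset $(1,1)$ to matched nodes and $(1,0)$ to the others.

Generate $H$ on $V'$ from this admissible pattern, make $\mathcal C$ a clique, and join each $s$ to $\sigma(U_s)$. Call the result $G_1$. If (9) fails, let $G_1$ be the disjoint union of the clique and $G(N,p)$.

The sets $U_s$ are disjoint, so no triangle has exactly two nodes in $\mathcal C$. Member $s$ thus has degree $d_s$ and egonet degree $t+(e_s-t)=e_s$. The statistics on $V'$ are the output of the pattern, whose class is again $-\sum_s(d_s,e_s)$. By Lemma 3.3, relation (10) also holds for $G_1$, and $H$ is within $o(1)$ of $G(N,p)$.

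Define $Q$ as follows. Choose $\mathcal C$ uniformly and draw the background exactly from $G(N,p)$. Make $\mathcal C$ a clique, and draw its outside links from their conditional law in $G_1$ given $\mathcal C$ and this background. Use no outside links if that conditional law is undefined. Given $\mathcal C$, this law belongs to $H_1$. Also, $Q$ is within $o(1)$ of the law of $(\mathcal C,G_1)$. It therefore suffices to prove both assertions for $(\mathcal C,X(G_0))$.

**Step 3: Comparison with the null.** Given $\mathcal C$, a graph $g$ determines the pairs $(N_s,F_s)$ that produce it. In the probability of producing $g$, each edge contributes one factor $p$, by property 2. Each non-edge that is not inside $\mathcal C$ contributes at least one factor $1-p$. Hence

$$P[\text{success},\,G_0=g\mid\mathcal C]\le(1-p)^{-\binom m2}\pi^{-m}P_0[g]\;\mathbf 1\{e_s(g)\ge t\text{ for all }s\in\mathcal C\}.\tag{11}$$

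The first factor is $1+o(1)$ by (4). Averaging over $\mathcal C$ gives

$$P[\text{success},\,G_0=g]\le(1+o(1))\Big(\frac{Z(g)}{n\pi}\Big)^mP_0[g].$$

The number of nodes of $X^\circ$ with egonet degree at least $t$ is stochastically at most $m+1+Z_N$. Both $m$ and $\sqrt\lambda$ are $o(\lambda/m)$. So Lemma 3.1 and (10) give a deterministic $z=\lambda(1+o(1/m))$ such that $Z(G_0)\le z$ with high probability. By (8), $(z/(n\pi))^m\to1$. It follows that

$$P[G_0\in\mathcal A]\le P_0[\mathcal A]+o(1)$$

uniformly over sets of graphs $\mathcal A$. This proves part 1.

For part 2, fix $g$ with $Z(g)\le z$. At most $m\binom{Z(g)-1}{m-1}$ of the sets $\mathcal C$ allowed by (11) meet the list computed from $X(g)$. These form a fraction at most $(m^2/z)(z/n)^m$ of all $m$-sets. Summing (11) over $g$ shows that the list meets $\mathcal C$ with probability at most $(1+o(1))m^2/z+o(1)=o(1)$. $\square$

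### Proof of Corollary 3.1

Except with negligible probability, $|d_1-np|\le\sqrt{np}\log n$. For such degrees, both $\binom{d_1}2p$ and $\binom{d_1}2p/(1-p)$ equal $\nu/2+o(\sqrt\nu)$.

If $m\le\sqrt\nu+O(1)$, then $t\le\nu/2+O(\sqrt\nu)$. Along subsequences, the normal or Poisson limit of the binomial shows that $P_0[e_1\ge t]$ is bounded away from zero. Thus $\lambda_m>m^2$, and so $m^*-\sqrt\nu\to\infty$. Bernstein's inequality gives $\lambda_m<1$ for $m\ge\sqrt\nu+C\sqrt{\log n}$ when $C$ is large. This proves the bounds on $m^*$.

Now let $m=m^*\pm1$, so that $\zeta=(t-\nu/2)/\sqrt t\to\infty$. From $t$ onward, the ratio of each conditional binomial probability to the preceding one is at most

$$\frac{\nu/2+o(\sqrt\nu)}{t}=1-\frac{\zeta-o(1)}{\sqrt t}.$$

Increasing $m$ by one increases $t$ by $m-1\ge\sqrt t$. Hence $\lambda_{m+1}=o(\lambda_m)+o(1)$.

Since $\lambda_{m^*}\ge(m^*)^2$ and $\lambda_{m^*+1}<(m^*+1)^2$, we obtain

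$$\lambda_{m^*-1}/(m^*)^2\to\infty,\qquad\lambda_{m^*+2}/(m^*)^2\to0.$$

The ratio $\lambda_m/m^2$ is nonincreasing in $m$, so Theorems 3.1 and 3.2 apply. $\square$

### Proof of Theorem 4.1

Under $H_0$, check 1 passes with high probability by Bernstein's inequality and a union bound. For the second part of that check, given $d_i\le2np$, we have

$$P[r_i>10np\mid d_i]\le\exp(-\min\{12/p,\,7np\})\le n^{-2}.$$

The three statistics in checks 2 and 3 are centered, with variances $O(n^2p)$, $O(n^3p^2)$ and $O(n^3p^3)$. Since $\omega\to\infty$, these checks pass with high probability by Chebyshev's inequality.

Under $H_1$, let $\tau_a$ be the part of $\tau$ that comes from triples with exactly $a$ nodes in $\mathcal C$. For $j\notin\mathcal C$, write $\bar d_j=h_j+w_j$, where $w_j=\sum_{s\in\mathcal C}\bar A_{sj}$. The quantities $\tau_0$ and $h_j$ depend only on the background. So, whatever the members do, with high probability

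$$|\tau_0|\le\omega(np)^{3/2},\qquad\sum_{j\notin\mathcal C}h_j^2\le n(n-1)p(1-p)+\omega n^{3/2}p.\tag{12}$$

Suppose that (12) holds and that all checks pass. We derive a contradiction for large $n$.

Let $A$ be the adjacency matrix, so that $r_s=\sum_{j<k}A_{sj}A_{sk}\bar A_{jk}$. Substituting $A_{sj}=\bar A_{sj}+p$ for $j\ne s$ gives

$$r_s=\sum_{j<k}\bar A_{sj}\bar A_{sk}\bar A_{jk}+p\sum_j\bar A_{sj}(\bar d_j-\bar A_{sj})+p^2\Big(\frac12\sum_i\bar d_i-\bar d_s\Big).$$

Sum over $s\in\mathcal C$. The first terms add up to $\tau_1+2\tau_2+3\tau_3$. Therefore

$$\begin{aligned}\sum_{s\in\mathcal C}r_s={}&2\tau_3+(\tau-\tau_0)+\tau_2+p\sum_{j\notin\mathcal C}w_j\bar d_j\\&+\big(p(1-p)(m-1)-p^2\big)\sum_{s\in\mathcal C}\bar d_s-p\sum_{s\in\mathcal C}\sum_j\bar A_{sj}^2+\frac{mp^2}2\sum_i\bar d_i.\end{aligned}\tag{13}$$

Put $S=\omega^2(np)^{3/2}$, and note that $S=\omega mnp=m^2\sqrt{np}$. By check 1, $\sum_j\bar A_{sj}^2\le d_s+np^2\le3np$. Checks 1 and 2, with $p\log n\le1$, then show that the second line of (13) is $O(S)$. Check 3 and (12) give $\tau-\tau_0=O(S)$. Next,

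$$\tau_2=\frac{1-p}2\sum_{j\notin\mathcal C}\Big(w_j^2-\sum_{s\in\mathcal C}\bar A_{sj}^2\Big)\ge-\frac32mnp .$$

Finally, $2w_j\bar d_j=w_j^2+\bar d_j^{\,2}-h_j^2$. So checks 1 and 2 and (12) give

$$2p\sum_{j\notin\mathcal C}w_j\bar d_j\ge-p\big(2\omega n^{3/2}p+9mnp\log n\big)\ge-O(S).$$

The left side of (13) is at most $10mnp$, by check 1. It follows that $\tau_3=O(S)$. But

$$\tau_3=(1-p)^3\binom m3=\big(\tfrac16+o(1)\big)\,\omega S,$$

and $\omega\to\infty$. Hence Algorithm 1 rejects whenever (12) holds and $n$ is large. $\square$
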